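# A Sharp Threshold for the Penalty Function Method in Generic State Constrained Steering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the quadratic penalty method for optimal control problems that are affine in $r$ independent controls, with $m$ state constraints and a compact, strictly convex control set $U$. Suppose that $r\ge m+2$ and that the smooth, time dependent data are generic. Then, for all feasible end points, the penalized optimal controls converge strongly along subsequences. Moreover, the constrained and penalized problems keep their solutions when $U$ is replaced by its nonconvex boundary. No constraint qualification or normality is assumed. If $2\le r\le m+1$, both strong convergence and constrained existence on the boundary fail on an open set of data with $r$ states, for suitable end points. For two states, two controls and one constraint we determine the failure precisely. Along a nondegenerate boundary arc with interior control, the number of oscillations of the solution with penalty factor $s$ is asymptotic to an explicit multiple of $s^{2/3}$.

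**Key words:** Optimal control, state constraints, penalty function, Goh condition, generic properties

**AMS classification index:** 49J15, 49J45, 49K15

## 1. Introduction

The penalty function method charges for the violation of a constraint and lets the price $s$ grow. It originates with Courant (cf. [5]) and was brought into optimal control by Russell and Okamura (cf. [13, 15]). Xing [18] treated time dependent state constraints with a convex control set. He proved weak convergence of a subsequence of the penalized controls, and existence of these controls for linear convex problems.

His second example, a brachistochrone with an obstacle, lies outside both theorems. Its control is a steering angle, so the effective control set is a circle. For such a steering problem the penalized problems may have no solution, their values may tend to the wrong limit, and a weak limit of controls may leave the circle.

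We show that, for generic data, the outcome is governed by the numbers $r$ of controls and $m$ of state constraints. Throughout, the problem is smooth and affine in the control, with linearly independent control fields.

- If $r\ge m+2$, and the control set is the boundary of a strictly convex body, none of the three difficulties occurs for generic time dependent data, whatever the feasible end points (Theorem 2.2).
- The inequality $r\ge m+2$ cannot be weakened. For $2\le r\le m+1$ there is an open set of data for which, with suitable end points, no penalty with a locally Lipschitz gradient gives strong convergence (Example 3.1).
- In the planar case $r=2$, $m=1$, penalization turns a nondegenerate boundary arc with interior control into a zigzag of frequency proportional to $s^{2/3}$. If the arc is the whole trajectory, the error in the value has terms of orders $s^{-1}$ and $s^{-4/3}$. The first is strictly larger than the Lagrange multiplier predicts (Theorem 2.3).

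The closest earlier work has no state constraints. Chitour, Jean and Trélat [4] combined transversality with Goh's condition [8] to exclude nontrivial minimizing singular trajectories of generic systems. We take this strategy from them; see also [3] for controls in a ball. Goh type conditions are known with control constraints (cf. [7]), and with one control and one state constraint (cf. [2]). We need, and prove, a version for any number of state constraints, measurable contact sets and possibly abnormal minimizers.

Relaxation gaps are usually excluded through normality (cf. [14]). Generic bang-bang solutions can also be obtained from linear perturbations of the cost that need not be smooth (cf. [6]), whereas Example 3.1 persists under all small smooth perturbations. The competition behind Theorem 2.3, between a cost per switch and a cost on amplitude, is the one analyzed by Müller and by Alberti and Müller for models of microstructure (cf. [1, 12]). We know of no earlier appearance of it in the penalty method.

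Section 2 contains the theorems and their proofs. Section 3 proves sharpness and computes the constants in one case.

## 2. Theoretical Results

The constrained problem is

$$\min J(u)=\min\int_{t_0}^{t_1}[f_0(x,t)+C(x,t)u]\,dt \tag{2.1}$$

subject to

$$\dot x=f(x,t)+B(x,t)u,\quad x(t_0)=x_I,\quad x(t_1)=x_T,\quad u(t)\in U, \tag{2.2}$$

$$g_i(x(t),t)\ge0,\quad i=1,\dots,m. \tag{2.3}$$

Here $x\in R^n$, controls are measurable, and $U\subset R^r$ is compact and convex with nonempty interior. We assume that some control satisfies (2.2) - (2.3). With $a^\pm=\max(\pm a,0)$, the penalized problem is

$$\min P(u,s)=\min\Big[J(u)+\frac s2\sum_{i=1}^m\int_{t_0}^{t_1}(g_i^-)^2dt\Big] \tag{2.4}$$

subject to (2.2). The two minimum values are denoted by $J^*$ and $P^s$.

The *data* $(f_0,C,f,B,g)$ are $C^\infty$ on $R^{n+1}$, the maps $f$ and $B$ are bounded, and $B$ has rank $r$ everywhere. Such data form an open set in the Whitney $C^\infty$ topology, hence a Baire space.

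The controls satisfying (2.2) form a weakly compact subset of $L^2$. On this set the response, in the uniform norm, and the functionals $J$ and $P$ are weakly continuous. So both problems have solutions. Let $(x^s,u^s)$ solve (2.4). Since $P^s\le J^*$, every weak limit $u^*$ of $u^s$ as $s\to\infty$ is feasible, and then $J(u^s)\to J(u^*)\ge J^*$. Thus, as in [18], every sequence $s\to\infty$ has a subsequence along which

$$u^s\rightharpoonup u^*,\qquad x^s\to x^*\text{ uniformly},\qquad P^s\to J^*,\qquad P^s-J(u^s)\to0, \tag{2.5}$$

where $(x^*,u^*)$ solves (2.1) - (2.3).

We say that the data are *in general position* if the following holds at every point $(x,t)$. The family of the values of all partial derivatives, of all orders $\ge0$, of all scalar components of the data is algebraically independent over $\mathbb Q$ after finitely many members are removed. This condition does not involve $U$, $s$ or the end points.

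**Lemma 2.1:** The data in general position contain a residual set.

**Proof:** At a given point, extract a transcendence basis from the family. Suppose that it omits $n+2$ members $c_1,\dots,c_{n+2}$. Each $c_l$ satisfies $P_l=0$ and $\partial P_l/\partial c_l\ne0$, where $P_l$ is a rational polynomial in $c_l$ and members of the basis. These conditions define a submanifold of codimension $n+2$ in a jet space, and only countably many submanifolds arise in this way.

By Thom's theorem, the maps whose jets are transversal to a given submanifold form a residual set (cf. [9, Theorem II.4.9]). The domain has dimension $n+1$, so transversality here means avoidance. For a residual set of data, therefore, at most $n+1$ members are omitted at any point. ∎

The next lemma says that, in general position, an overdetermined system has no solution even on a set of positive measure. Its first step is in the spirit of Sussmann [16] and of the proof of Sard's theorem.

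**Lemma 2.2:** Let the data be in general position. Let $c(x,t)$ be a finite list of distinct components of the data and of their derivatives with respect to $x$. Let $y(t)$ have bounded variation, with $x(t)$ as its first $n$ components, and let $z(t)\in R^e$ be measurable. Suppose that, on a set $E$ of positive measure,

$$\dot y=G(y,z,c(x,t)),\qquad R(y,z,c(x,t))=0,$$

where $G$ and $R=(R_1,\dots,R_M)$ are real rational maps whose denominators do not vanish there. If $\partial R/\partial c$ has rank $M$ on $E$, then $M\le e$.

**Proof:** Consider representations $z(t)=\zeta(t,y(t),v(t))$ valid on a subset $E_1\subset E$ of positive measure. Here $v(t)\in R^d$ is measurable and $\zeta$ is smooth on an open set containing the points $(t,y(t),v(t))$. One representation is $v=z$. Choose one with $d$ minimal, and put

$$\mathcal D=\partial_t+G(y,\zeta,c)\cdot\partial_y .$$

Let a smooth function $\chi(t,y,v)$ vanish at these points for almost all $t\in E_1$. Then so does $\partial_v\chi$. Otherwise the implicit function theorem would eliminate a component of $v$ on a subset of positive measure. By iteration, all $v$-derivatives of $\chi$ vanish almost everywhere on $E_1$.

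We claim that $\mathcal D\chi$ vanishes there too. If not, Egorov's theorem gives a subset $E_2$ of positive measure and small diameter on which $|\mathcal D\chi|$ is bounded below and $y$ is uniformly differentiable. We may assume that its points lie in a compact box in the domain of $\chi$, and that $\chi$ and all its $v$-derivatives vanish at them. For $t,t'\in E_2$, Taylor expansion in $(t,y)$ and in $v$ gives, respectively,

$$|t'-t|=O\big(|\chi(t',y(t'),v(t))|\big),\qquad \chi(t',y(t'),v(t))=O\big(|v(t')-v(t)|^{d+1}\big).$$

Cover $v(E_2)$ by $O(\delta^{-d})$ cubes of side $\delta$. It follows that $|E_2|=O(\delta)$ for all small $\delta$, a contradiction.

Consequently, all the functions $\mathcal D^NR(y,\zeta,c)$ vanish at some $\tau\in E_1$. The integral curve of $\mathcal D$ through that point gives smooth functions $\tilde y,\tilde z$. They satisfy the differential equation, and $R$ vanishes along them to infinite order at $\tau$.

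Let $\lambda$ index all components of the data and all their $x$-derivatives. Let $c_{\lambda,j}$ be the $j$th partial derivative in $t$ of the function $\lambda$ at $(x(\tau),\tau)$. Let $F_N$ be the field generated by the coefficients of $G$ and $R$, by $\tilde y(\tau)$, and by all $\tilde z^{(j)}(\tau)$ and $c_{\lambda,j}$ with $j\le N$. By induction, $\tilde y^{(N+1)}(\tau)$ has entries in $F_N$. Differentiating $R$ exactly $N\ge1$ times therefore gives

$$\sum_\lambda\frac{\partial R_l}{\partial c_\lambda}\,c_{\lambda,N}\in F_{N-1}\big(\tilde z^{(N)}(\tau)\big),\quad l=1,\dots,M. \tag{2.6}$$

Choose $M$ indices $\lambda$ that give a nonzero minor, and call them distinguished. Let $F$ be generated by $F_0$ and all undistinguished $c_{\lambda,j}$. By (2.6) and induction,

$$F_N\subset F\big(\tilde z'(\tau),\dots,\tilde z^{(N)}(\tau)\big).$$

So the $MN$ distinguished numbers $c_{\lambda,j}$, $1\le j\le N$, have transcendence degree at most $eN$ over $F$.

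On the other hand, $F$ is generated by other members of the family and finitely many further numbers. By general position, the degree is at least $MN-O(1)$. Letting $N\to\infty$ gives $M\le e$. ∎

We now prove a Goh condition on the contact set. It holds for arbitrary data. To cover penalties, we allow a term $\psi(x,t)$ to be added to $f_0$, where $\psi$ and $\partial_x\psi$ are continuous and locally Lipschitz in $x$. We also allow $m=0$.

Let $(x^*,u^*)$ be optimal for the resulting problem. Adjoin the accumulated cost to the state, $X=(x_0,x)$. For an $r\times k$ matrix $L$ of rank $k$, put

$$V(x,t)=\begin{pmatrix}f_0+\psi+Cu^*(t)\\ f+Bu^*(t)\end{pmatrix},\qquad Y(x,t)=\begin{pmatrix}C\\B\end{pmatrix}L .$$

Brackets are taken at fixed $t$, so that $[Z_1,Z_2]=\partial_XZ_2\,Z_1-\partial_XZ_1\,Z_2$.

**Lemma 2.3:** Let $E$ have positive measure. Suppose that, for each $t\in E$,

(a) the set of active constraints is a fixed set $I$;

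(b) $u^*(t)+Lw\in U$ for all sufficiently small $w\in R^k$;

(c) $\Gamma=\partial_Xg_I\,Y$ has rank $|I|$ at $(x^*(t),t)$.

Let $w_1(x,t),w_2(x,t)$ be smooth and satisfy $\Gamma w_i=0$ near these points, and put $Z_i=Yw_i$. Then there are a row vector $p(t)$ of bounded variation on some interval and a measurable $\nu(t)$ such that, on a subset of $E$ of positive measure,

$$p\ne0,\qquad \dot p=-p\,\partial_XV-\nu\,\partial_Xg_I,\qquad pY=0,\qquad p[Z_1,Z_2]=0. \tag{2.7}$$

**Proof:** Shrink $E$ so that it is compact, $u^*$ is continuous on it, and (b) holds uniformly. We may also assume that it lies in a short interval on which the constraints outside $I$ are inactive. Near the trajectory over that interval, $w_1$, $w_2$ and a smooth right inverse $\Gamma^\dagger$ of $\Gamma$ are defined.

*Step 1: a feedback.* Put $\Psi=\partial_tg_I+\partial_Xg_I\,V$ and

$$\tilde V(x,t)=V(x,t)-1_E(t)\,Y\Gamma^\dagger\,[\Psi(x,t)-\Psi(x^*(t),t)].$$

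For small $w$, solutions of $\dot X=\tilde V+1_EYw$ near $X^*$ correspond to controls in $U$. Along them, $\Delta(t)=g_I(x(t),t)-g_I(x^*(t),t)$ satisfies

$$\dot\Delta=\Gamma w\ \text{ on }E,\qquad \dot\Delta=O(|x-x^*|)\ \text{ off }E. \tag{2.8}$$

The linearized system is

$$\dot\xi=A\xi+1_EYw,\qquad A(t)=\partial_X\tilde V(x^*(t),t). \tag{2.9}$$

The matrix $A$ is bounded, and continuous on $E$. Let $\Phi$ be its transition matrix.

*Step 2: small loops.* We use loops as higher order variations in the manner of Krener [10]. Let $\tau$ be a density point of $E$ and let $\lambda$ be a small real number. Put

$$\Theta_1(\theta)=\sum_{j=1}^{n+3}a_j\cos2\pi j\theta,\qquad \Theta_2(\theta)=\pm\sum_{j=1}^{n+3}a_j\sin2\pi j\theta,$$

with the sign of $\lambda$. On the window $[\tau,\tau+\varepsilon]$, with $\theta=(t-\tau)/\varepsilon$, apply

$$w=|\lambda|^{1/2}\sum_i\Theta_i'(\theta)\,w_i(x,t).$$

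The conditions

$$\sum_ja_j=0,\qquad\int_\tau^{\tau+\varepsilon}1_E\sum_i\Theta_i'(\theta)Z_i(x^*(t),t)\,dt=0$$

are $n+2$ homogeneous linear equations. For each $\varepsilon$ and each sign, choose a solution with $\pi\sum_j ja_j^2=1$. Then each $\Theta_i$ has mean zero and vanishes at $0$ and $1$, and $\int_0^1\Theta_1\Theta_2'=\pm1$.

Start from $X^*(\tau)$. Since $\tau$ is a density point, throughout the window

$$X-X^*=\varepsilon|\lambda|^{1/2}\sum_i\Theta_i(\theta)Z_i(x^*(\tau),\tau)+o(\varepsilon).$$

The first order term integrates to zero exactly, by the choice of the $a_j$. So the final displacement is

$$\int_\tau^{\tau+\varepsilon}\Big(A+|\lambda|^{1/2}1_E\sum_i\Theta_i'\,\partial_XZ_i\Big)(X-X^*)\,dt+O(\varepsilon^3)=\varepsilon^2\lambda[Z_1,Z_2]+o(\varepsilon^2).$$

By (2.8) and $\Gamma w_i=0$, the function $\Delta$ varies by only $o(\varepsilon^2)$ within the window. By Gronwall's inequality, an initial displacement $O(\varepsilon^2)$ and an added control $O(\varepsilon^2)$ change these increments by $O(\varepsilon^3)$. All estimates are uniform in small $\lambda$. Note also that $\partial_Xg_I[Z_1,Z_2]=0$, because both fields are tangent to the level sets of $g_I$.

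*Step 3: entering and leaving the interior.* By the density theorem and Egorov's theorem, there are $a<b$, arbitrarily close together, such that $E$ fills at least three quarters of $[a,t]$ and of $[t,b]$ for every $t\in(a,b)$. Let $a'<b'$ trisect $[a,b]$. Then $|E\cap(a',b')|>0$.

Let $\mathbf 1$ be the vector of ones. Let $\xi_a$ solve (2.9) with $\xi_a(a)=0$, using $w=\Gamma^\dagger\mathbf 1$ on $[a,a']$ and $w=0$ elsewhere. Let $\xi_b$ solve it with $\xi_b(b)=0$, using $w=-\Gamma^\dagger\mathbf 1$ on $[b',b]$ and $w=0$ elsewhere. Linearizing (2.8) gives

$$\partial_Xg_I\,\xi_a(t)=|E\cap[a,\min(t,a')]|\,\mathbf 1+O((t-a)^2).$$

If $b-a$ is small, all components are positive on $(a,b']$. Symmetrically, $\partial_Xg_I\,\xi_b>0$ on $[a',b)$.

A *variation* $v$ consists of two real numbers $\eta_a,\eta_b$, a bounded measurable $w$ on $[a',b']$, and finitely many numbers $\lambda(\tau)$ attached to density points of $E$ in $(a',b')$. Variations form a vector space. Let $\xi_v$ solve (2.9) on $[a',b']$, starting from $\eta_a\xi_a(a')$, with jumps $\lambda(\tau)[Z_1,Z_2]$. Put

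$$y_v=\partial_Xg_I\,\xi_v,\qquad \mathcal E(v)=\xi_v(b')-\eta_b\xi_b(b').$$

The function $y_v$ is continuous. The variations with $\eta_a>0$, $\eta_b>0$ and $y_v>0$ on $[a',b']$ form a convex cone $\mathcal C$. It contains the variation $\eta_a=\eta_b=1$, $w=0$, $\lambda=0$.

*Step 4: $\mathcal E(\mathcal C)\ne R^{n+1}$.* Otherwise $\mathcal E$ maps some simplex $\Sigma\subset\mathcal C$ bijectively onto a neighborhood of $0$. After scaling $\Sigma$, all its numbers $\lambda(\tau)$ are small.

For $v\in\Sigma$, integrate forward from $X^*(a)$ to $b'$. Use the control $\varepsilon^2\eta_a\Gamma^\dagger\mathbf 1$ on $[a,a']$, and then $\varepsilon^2w$ together with the loops of Step 2. Integrate backward from $X^*(b)$ to $b'$ with the control $-\varepsilon^2\eta_b\Gamma^\dagger\mathbf 1$.

For small $\varepsilon$, (2.8) and the choice of $a,b$ give $\Delta\ge0$ on $[a,a']$ and on $[b',b]$. On $[a',b']$, windows included, $\Delta=\varepsilon^2(y_v+o(1))>0$. So both pieces satisfy (2.3).

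Their difference at $b'$ is continuous in $v$ and equals $\varepsilon^2(\mathcal E(v)+o(1))$, uniformly on $\Sigma$. By Brouwer's theorem, some $v$ makes it a negative multiple of $(1,0,\dots,0)$. The two pieces then join in $x$ and give a feasible trajectory of lower cost, which is impossible.

*Step 5: the multiplier.* By Step 4 there is $q\ne0$ with $q\,\mathcal E\le0$ on $\mathcal C$. Since $\mathcal C$ is nonempty, the multiplier rule for convex programs with a strictly feasible point applies (cf. [11, Section 8.3]). It gives numbers $c_a,c_b\ge0$ and a nonnegative vector measure $\mu$ on $[a',b']$ such that

$$q\,\mathcal E(v)+\int y_v\,d\mu+c_a\eta_a+c_b\eta_b=0$$

for all variations $v$. Define

$$p(t)=q\,\Phi(b',t)+\int_{(t,b']}d\mu(t')\,\partial_Xg_I(t')\,\Phi(t',t).$$

Varying $w$ and $\lambda$ gives $pY=0$ and $p[Z_1,Z_2]=0$ almost everywhere on $E\cap(a',b')$. Because $pY=0$, we have $pA=p\,\partial_XV$ there. Hence the differential equation in (2.7) holds, with $\nu$ the density of the absolutely continuous part of $\mu$.

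Finally, varying $\eta_b$ gives $q\,\xi_b(b')=c_b$. Therefore

$$p(t)\xi_b(t)=c_b+\int_{(t,b']}\partial_Xg_I\,\xi_b\,d\mu .$$

If $p(t)=0$, then $\mu$ vanishes on $(t,b']$, since the integrand is positive. But then $p(t)=q\,\Phi(b',t)\ne0$. So $p$ does not vanish. ∎

**Theorem 2.1:** Let the data be in general position, and let $\Pi\subset R^r$ be an affine subspace of dimension $k\ge2$. For a control $u$, let $E_u$ be the set of times at which $u(t)$ is an interior point of $U\cap\Pi$ relative to $\Pi$.

If $u$ solves (2.1) - (2.3), then at least $k-1$ constraints are active at almost every time in $E_u$. If $u$ solves (2.4), for any $s>0$, then $E_u$ has measure zero.

**Proof:** Write $\Pi=u_0+LR^k$, and $u=u_0+Lv$ on $E_u$. Suppose that the active set equals $I$, with $|I|\le k-2$, on a subset $E\subset E_u$ of positive measure. For problem (2.4) there are no hard constraints. In that case we take $I=\emptyset$, let $\psi$ be the penalty, and shrink $E$ so that each $g_i$ has constant sign on it. Then $\partial_x\psi$ is a polynomial in $g$ and $\partial_xg$ on $E$.

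We first show that $\Gamma=\partial_xg_I\,BL$ has rank $|I|$ almost everywhere on $E$. Otherwise, on a subset of positive measure, there are measurable coefficients $\pi_i$, one fixed coefficient being $1$, such that $\pi=\sum_{i\in I}\pi_i\partial_xg_i$ satisfies $\pi BL=0$. We apply Lemma 2.2 with $y=x$, in one of two ways.

- Suppose that $\pi\ne0$ on a set of positive measure. Let $z$ consist of $v$ and the other $|I|-1$ coefficients. The $|I|+k$ equations $g_I=0$, $\pi BL=0$ have full rank with respect to the values of $g_I$ and $B$, while $e=|I|+k-1$.
- Suppose that $\pi=0$ on a set of positive measure. Let $z$ consist of $\dot x$ and the same coefficients. The $|I|+n$ equations $g_I=0$, $\pi=0$ have full rank with respect to the values of $g_I$ and $\partial_xg_I$, while $e=|I|+n-1$.

Both cases contradict the lemma.

Now shrink $E$ so that one maximal minor of $\Gamma$ is nonzero on it. Since $k-|I|\ge2$, Cramer's rule gives independent vectors $w_1,w_2\in\ker\Gamma$ that are rational in $B$ and $\partial_xg_I$. Apply Lemma 2.3. As $pY=0$, the derivatives of $w_1$ and $w_2$ drop out of the bracket. On a set of positive measure we obtain

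$$g_I=0,\qquad pY=0,\qquad p\big((\partial_{Z_1}Y)w_2-(\partial_{Z_2}Y)w_1\big)=0. \tag{2.10}$$

Let $\hat B=\binom CB$. The first group in (2.10) has full rank with respect to $g_I$. The second has full rank with respect to $\hat B$, since $p\ne0$. Neither involves $\partial_x\hat B$. The derivative of the last equation with respect to $\partial_{x_l}\hat B_{ij}$ is

$$p_i\big[(BLw_1)_l(Lw_2)_j-(BLw_2)_l(Lw_1)_j\big].$$

This is nonzero for some indices, since $Lw_1,Lw_2$ are independent and $B$ is injective.

Thus (2.10) has rank $|I|+k+1$. But $y=(x,p)$ satisfies a differential equation driven by $z=(v,\nu)\in R^{k+|I|}$. This contradicts Lemma 2.2. ∎

By the *steering version* of either problem we mean the one in which $u(t)\in U$ is replaced by $u(t)\in\partial U$.

**Theorem 2.2:** Let the data be in general position, let $r\ge2$, and let $U$ be strictly convex. For all end points for which (2.2) - (2.3) is feasible, the following hold.

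(a) For every $s>0$, the steering version of (2.4) has solutions, and they are exactly the solutions of (2.4).

(b) Suppose that $r\ge m+2$, or merely that at most $r-2$ of the $g_i$ vanish at any one point. Then the steering version of (2.1) - (2.3) has a solution, and its value is $\lim_{s\to\infty}P^s$. Every sequence of penalized optimal controls with $s\to\infty$ has a subsequence that converges strongly in $L^2$ to such a solution.

**Proof:** Apply Theorem 2.1 with $\Pi=R^r$. Every solution of (2.4) lies in $\partial U$ almost everywhere, which proves (a). Under the hypothesis of (b), so does every solution of (2.1) - (2.3). In view of (2.5), only strong convergence remains to be shown.

For this we use a standard argument (cf. [17]). Choose a measurable outer unit normal $\mathbf n(t)$ to $U$ at $u^*(t)$. The nonnegative functions $\mathbf n\cdot(u^*-u^s)$ have integrals tending to zero. Along a subsequence they tend to zero almost everywhere. Strict convexity then gives $u^s\to u^*$ almost everywhere, hence in $L^2$. ∎

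The first case left out of (b) is $r=2$, $m=1$. Here the optimal control may be interior while the trajectory slides along the constraint. We determine what the penalty method does on such an arc when $n=2$. General position is no longer assumed.

Let $n=r=2$ and $m=1$, and let $U$ be strictly convex with $C^\infty$ boundary. Let $s\to\infty$ through a sequence satisfying (2.5). Suppose that, on an interval $[\alpha,\beta]$, the trajectory $x^*$ is $C^\infty$, $u^*$ is interior to $U$, $g=0$ and $\partial_xg\ne0$.

Choose smooth time dependent coordinates $(\xi,y)$ near this arc, with $y=g$, in which the arc is $\xi=y=0$. Let $K(\xi,y,t)$ be the set of admissible velocities $(\dot\xi,\dot y)$. The set $K(t)=K(0,0,t)$ contains $0$ in its interior. It meets the first axis in a segment $[v_-,v_+]$ with $v_-<0<v_+$. Let $u_\pm(t)\in\partial U$ be the controls that give its two ends.

The cost is the integral of the one-form $\omega=(f_0-CB^{-1}f)\,dt+CB^{-1}dx$. Write

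$$d\omega=M\,d\xi\wedge dt+M_1\,dy\wedge dt+M_2\,dy\wedge d\xi .$$

Varying $x^*$ within $y=0$ shows that $M=0$ on the arc. Let $\kappa(t)$, $\nu(t)$, $b(t)$ be the values of $\partial_\xi M$, $M_1$, $M_2$ on the arc. Thus $\nu$ is the Lagrange multiplier of the constraint. We call the arc *nondegenerate* if

$$\kappa>0,\qquad b\ne0,\qquad \mu_\pm:=\nu+bv_\pm>0\quad\text{on }[\alpha,\beta]. \tag{2.11}$$

Reversing $\xi$ if necessary, we take $b>0$. Define

$$\mu=\frac{\mu_++\mu_-}2,\qquad h=\frac{\mu_+-\mu_-}2,\qquad q=\frac{v_+|v_-|}{v_+-v_-},$$

$$\Lambda=\int_{-h}^{h}\sum_\pm\ \inf_{v\in K(t),\ \pm v_2>0}\frac{\frac12(z^2+h^2)-z(\nu+bv_1-\mu)}{|v_2|}\,dz,\qquad \rho=\Big(\frac{\kappa q^2}{12\Lambda}\Big)^{1/3},$$

$$c_1=\tfrac12\big(\nu^2+b^2v_+|v_-|\big),\qquad c_2=\tfrac32\Lambda\rho .$$

The proof will show that $\Lambda$ is positive and continuous. Let $\lambda^s(t)=s\,g^-(x^s(t),t)$, the usual estimate of the multiplier.

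**Theorem 2.3:** In this planar setting, let the arc be nondegenerate and let $\alpha<\alpha'<\beta'<\beta$.

(a) For each $\delta>0$, the pair $(\lambda^s,u^s)$ is within $\delta$ of $(\mu_+,u_+)$ or of $(\mu_-,u_-)$ on $[\alpha',\beta']$, outside a set of measure $O(s^{-1/3})$.

(b) Let $N_s$ be the largest number of disjoint subintervals of $[\alpha',\beta']$ on which $\lambda^s$ passes from $\mu-h/2$ to $\mu+h/2$. Then

$$\lim_{s\to\infty}s^{-2/3}N_s=\int_{\alpha'}^{\beta'}\rho\,dt .$$

(c) If $[\alpha,\beta]=[t_0,t_1]$, then

$$P^s=J^*-s^{-1}\int_{t_0}^{t_1}c_1\,dt+s^{-4/3}\int_{t_0}^{t_1}c_2\,dt+o(s^{-4/3}).$$

**Proof:** *Step 1: a double well.* Near the arc, $\omega=\ell\,dt+A\,d\xi+dS_0$ for some function $S_0$, where

$$\ell=\int_0^\xi M(\xi',0,t)\,d\xi'+\int_0^yM_1\,dy',\qquad A=\int_0^yM_2\,dy'.$$

Indeed, $d(\omega-\ell\,dt-A\,d\xi)$ is a closed multiple of $d\xi\wedge dt$ that vanishes on $y=0$, so it is zero. We have

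$$\ell+A\dot\xi=\tfrac12\kappa\xi^2+y(\nu+b\dot\xi)+O(|\xi|^3+|\xi y|+y^2).$$

Put $z=-sy-\mu$, so that $\lambda^s=(z+\mu)^+$. For a velocity $v$, put $w=\nu+bv_1-\mu$. Completing the square gives, for $v=(\dot\xi,\dot y)$,

$$s\Big[\frac s2(y^-)^2+y(\nu+b\dot\xi)\Big]=W(z)+h|z|-zw-c_1-\mu b\dot\xi, \tag{2.12}$$

where

$$W(z)=\tfrac12(|z|-h)^2-\tfrac12\big((z+\mu)^-\big)^2.$$

Since $\mu>h$, the function $W$ is positive except at $z=\pm h$. It grows quadratically at $+\infty$ and linearly at $-\infty$.

The tangent lines of $K(t)$ at $(v_\pm,0)$ give smooth functions $\sigma_\pm(t)$ such that

$$-h+\sigma_-v_2\le w\le h+\sigma_+v_2\quad\text{on }K(t).$$

Let $\sigma=\sigma_\pm$ for $\pm z>0$, and put $D(z,v)=h|z|-zw+\sigma zv_2$. Then $D\ge0$ on $K(t)$. By strict convexity, $W+D$ vanishes there only at $(z,v)=(\pm h,(v_\pm,0))$.

For $|z|<h$, put

$$\varphi_\pm(z,t)=\inf\{(W+D)/|v_2|:\ v\in K(t),\ \pm v_2>0\}.$$

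These functions are positive and bounded. They are continuous, because $W>0$ keeps the minimizing $v_2$ locally away from zero. The terms in $\sigma$ cancel in their sum, so $\Lambda=\int_{-h}^h(\varphi_++\varphi_-)\,dz$ is positive and continuous.

Along a trajectory, let $\hat v$ be the point of $K(t)$ nearest to $(\dot\xi,\dot y)$. The distance between them is $O(|\xi|+|y|)$. Define the excess

$$e=\tfrac12\kappa\xi^2+s^{-1}\big(W(z)+D(z,\hat v)\big)\ge0 .$$

The growth of $W$ shows that, up to constant factors independent of $s$,

$$e+s^{-1}\asymp\xi^2+|y|+s(y^-)^2+s^{-1}. \tag{2.13}$$

Put $d=|y|+s^{-1}$ and $S_s=S_0-\mu b\xi/s+\sigma z^2/(2s^2)$. This function is $C^1$. Since $z/s=O(d)$, (2.12) shows that the integrand of (2.4) equals

$$\frac{dS_s}{dt}-\frac{c_1}s+e+O(|\xi|^3+|\xi|d+d^2).$$

Consider trajectories at distance $o(1)$ from the arc. By (2.13), $d^2\le o(1)e+O(s^{-2})$. Also $\xi^2=O(e)$, and $\sqrt e/s\le s^{-1/3}e+s^{-5/3}$. Hence the integrand is, uniformly,

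$$\frac{dS_s}{dt}-\frac{c_1}s+(1+o(1))\,e+O(s^{-5/3}). \tag{2.14}$$

*Step 2: a zigzag.* For $\alpha\le\tau_1<\tau_2\le\beta$ we construct a trajectory from the origin to the origin, staying within $O(s^{-2/3})$ of it, such that uniformly in $\tau_1,\tau_2$

$$\int_{\tau_1}^{\tau_2}e\,dt\le s^{-4/3}\Big(\int_{\tau_1}^{\tau_2}c_2\,dt+o(1)\Big). \tag{2.15}$$

Fix $\delta>0$. The infima $\varphi_\pm$ can be approximated using velocities that are interior to $K(t)$ and are step functions of $z$. By compactness, finitely many such profiles, extended constantly beyond their ends, serve for all $t$. Since $\dot z=-s\dot y+O(1)$, they carry $z$ from $h$ to $-h$, or back, in time $O(1/s)$. The two passages together contribute at most $(\Lambda+\delta)s^{-2}$ to $\int e$.

Put $a=q/(2\rho s^{2/3})$. Keep $z=h$ and $\dot\xi=(1-s^{-1/2})v_+$ until $\xi=a$, and then pass to $z=-h$. Keep $z=-h$ and $\dot\xi=(1-s^{-1/2})v_-$ until $\xi=-a$, and then pass back. All these velocities lie inside $K(t)$ by at least a constant times $s^{-1/2}$. They are admissible, because $K(\xi,y,t)$ is within $O(s^{-2/3})$ of $K(t)$.

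Between passages, $W=0$ and $D=O(s^{-1/2})$. A cycle lasts $(1+o(1))/(\rho s^{2/3})$, and the mean of $\xi^2$ over it is $(1+o(1))a^2/3$. So the mean of $s^{4/3}e$ over a cycle is at most

$$\frac{\kappa q^2}{24\rho^2}+(\Lambda+\delta)\rho+o(1)=c_2+\delta\rho+o(1).$$

Joining the zigzag to the origin at both ends takes time $O(s^{-2/3})$ and costs $O(s^{-5/3})$. An incomplete cycle costs no more. If the interval is too short for this, stay at the origin. Letting $\delta\to0$ slowly gives (2.15).

*Step 3: an upper bound for $x^s$.* From now on, $e$ is evaluated along $x^s$. Let $\tau_2-\tau_1$ be bounded below. Join $x^s(\tau_1)$ and $x^s(\tau_2)$ to the origin by straight segments at a fixed small speed, and insert the zigzag between them. By (2.13), the $i$th segment takes time $O((e(\tau_i)+s^{-1})^{1/2})$, and its excess is $O(e(\tau_i)+s^{-1})$. Its duration also tends to zero, by (2.5). Optimality of $x^s$ and (2.14) give, for almost all $\tau_1$ and $\tau_2$,

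$$\int_{\tau_1}^{\tau_2}e\le s^{-4/3}\Big(\int_{\tau_1}^{\tau_2}c_2+o(1)\Big)+O\big((e(\tau_1)+e(\tau_2))^{3/2}\big). \tag{2.16}$$

Let $F(\theta)=\int_{\alpha+\theta}^{\beta-\theta}e$. By (2.5) and (2.13), $F(0)\to0$. While $F$ exceeds a large constant times $s^{-4/3}$, (2.16) gives $F=O((-F')^{3/2})$. So $F^{1/3}$ then decreases at a rate bounded below. Consequently $F(\theta)=O(s^{-4/3})$ for each fixed small $\theta>0$.

We can therefore choose $\tau_1\in[\alpha'-\theta,\alpha']$ and $\tau_2\in[\beta',\beta'+\theta]$ with $e(\tau_i)=O(s^{-4/3})$. Using (2.16) again and letting $\theta\to0$, we obtain

$$\limsup_{s\to\infty}s^{4/3}\int_{\alpha'}^{\beta'}e\le\int_{\alpha'}^{\beta'}c_2 . \tag{2.17}$$

In particular, $\int_{\alpha'}^{\beta'}(W+D)=O(s^{-1/3})$. Since $W+D$ is bounded below away from its two zeros, (a) follows.

*Step 4: a lower bound.* Fix $\delta\in(0,1/2)$ and divide $[\alpha',\beta']$ into intervals $T$ of equal length $l$. In this step coefficients are evaluated at the midpoint of $T$. We write $\epsilon$ for quantities, independent of $s$, that tend to zero with $\delta$ and $l$.

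Put $\zeta=z/h(t)$. Mark the successive times in $T$ at which $\zeta$ alternately reaches $[1-\delta,\infty)$ and $(-\infty,-1+\delta]$. Apart from an initial piece of length $o(1)$, they cut $T$ into positive and negative phases. Let $n_T$ be the number of positive phases. Let $N_T\ge n_T-1$ be the number of passages of $\zeta$ from $-1/2$ to $1/2$ in $T$.

Where $|\zeta|\le1-\delta$, the function $W$ is bounded below and $h(t)\dot\zeta=-s(\hat v_2+o(1))$. There,

$$(1+o(1))\,s(W+D)\ge h(t)\big[\varphi_-(z,t)\,(\dot\zeta)^++\varphi_+(z,t)\,(\dot\zeta)^-\big].$$

The band $|\zeta|\le1-\delta$ is traversed at least $n_T-1$ times in each direction. The band $|\zeta|\le1/2$ is traversed at least $N_T-1$ times in each direction. Replace $h\varphi_\pm(h\zeta,t)$ by its minimum over $t\in T$ and integrate with respect to $\zeta$. This gives

$$s\int_T(W+D)\,dt\ge(1-o(1))\big[(1-\epsilon)\Lambda n_T+c_0(N_T-n_T)\big]-O(1), \tag{2.18}$$

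with $c_0>0$ independent of $\delta$ and $l$.

Next we estimate $\int_T\xi^2$. Let $\bar v(t)$ equal $v_+(t)$ on positive phases and $v_-(t)$ on negative ones. By (a), the integral $\gamma_s$ of $|\dot\xi-\bar v|$ over all phases tends to zero. Discard the phases on which the mean of $|\dot\xi-\bar v|$ exceeds $\sqrt{\gamma_s}$. Their total length is at most $\sqrt{\gamma_s}$.

On a remaining phase of length $l'$, the function $\xi$ is within $\sqrt{\gamma_s}\,l'$ of a primitive of $\bar v$. Hence its square integral there is at least $(1-\epsilon-o(1))v_\pm^2\,l'^3/12$. Since $\int_T\dot\xi\to0$, the total lengths $l_\pm$ of the remaining phases of each sign satisfy $l_\pm|v_\pm|\ge(1-\epsilon-o(1))ql$, and $l_++l_-\to l$. There are at most $n_T+1$ phases of each sign. Convexity of the cube now gives

$$\int_T\tfrac12\kappa\xi^2dt\ge(1-\epsilon-o(1))\frac{\kappa q^2l^3}{24(n_T+1)^2}. \tag{2.19}$$

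By (2.17) - (2.19), both $n_T$ and $N_T$ have exact order $s^{2/3}$. Take any subsequence along which, for every $T$, the ratios $n_T/(ls^{2/3})$ and $N_T/(ls^{2/3})$ have limits $\rho_T\le\rho_T'$. Along it,

$$(1-\epsilon)\sum_Tl\Big[\frac{\kappa q^2}{24\rho_T^2}+\Lambda\rho_T+c_0(\rho'_T-\rho_T)\Big]\le\liminf s^{4/3}\int_{\alpha'}^{\beta'}e\le\int_{\alpha'}^{\beta'}c_2 .$$

The first two terms in the bracket have minimum $c_2$, attained at $\rho_T=\rho$. They exceed it by at least a constant times $\min(|\rho_T-\rho|,|\rho_T-\rho|^2)$. Therefore $\sum_Tl\,|\rho'_T-\rho|$ tends to zero with $\delta$ and $l$, uniformly over the subsequences.

Since $N_s-\sum_TN_T$ is bounded for each fixed partition, this proves (b). It also proves that $s^{4/3}\int_{\alpha'}^{\beta'}e\to\int_{\alpha'}^{\beta'}c_2$.

*Step 5: the value.* In case (c), $J^*$ is the increment of $S_0$ along the arc, and $S_s-S_0=O(s^{-2})$ at both end points. Integrate (2.14). The upper bound for $P^s$ follows from (2.15). The lower bound follows from Step 4 and $e\ge0$, on letting $\alpha'\to\alpha$ and $\beta'\to\beta$. ∎

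Shifting the arc to $y=-\nu/s$, as the multiplier suggests, would give the coefficient $\frac12\int\nu^2$ in (c). The true coefficient is larger by $\frac12\int b^2v_+|v_-|$.

## 3. Two Examples

The first example shows that the threshold in Theorem 2.2(b) is sharp.

**Example 3.1:** Let $2\le r\le m+1$ and $n=r$. Let $U$ be the unit ball and $[t_0,t_1]=[0,1]$. Write $x=(\xi,y_1,\dots,y_{r-1})$ and take

$$J=\int_0^1\Big(\xi^2+2\sum_jy_j+y_1u_1\Big)dt,\qquad\dot x=u,\qquad g_j=y_j\quad(j\le r-1). \tag{3.1}$$

Any remaining $g_j$ equal $1$. For all data in a neighborhood of (3.1), there are end points with the following properties.

1. The constrained problem has a unique solution $u^*$. It is smooth, and $|u^*|<1/2$.
2. The steering version of the constrained problem is feasible but has no solution.
3. If (2.3) is replaced by any penalty $\psi$ allowed in Lemma 2.3, every optimal control satisfies $|u-u^*|>1/2$ almost everywhere.

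To prove this, note that all trajectories starting near $0$ stay in a fixed box. On it we may use $y_j=g_j$, $j\le r-1$, as coordinates. Let $\omega$ be the cost form, as before. Its restriction to $y=0$ has differential $M\,d\xi\wedge dt$, with $M$ close to $2\xi$. So $M$ vanishes on a smooth curve $\xi=\gamma(t)$ that is $C^1$ close to $0$. Replace $\xi$ by $\xi-\gamma(t)$, and take both end points on the curve $\xi=0$, $y=0$.

Write $\omega=\ell\,dt+A_0\,d\xi+\sum_jA_j\,dy_j$ and put

$$S=\int_0^t\ell(0,0,t')\,dt'+\int_0^\xi A_0(\xi',0,t)\,d\xi'+\sum_jy_jA_j(\xi,0,t).$$

For (3.1) itself, $S=0$. Hence $\omega-dS$ is $C^1$ close to the cost form of (3.1). At points with $y=0$ it equals $\big(\int_0^\xi M\,d\xi'\big)dt$. Along any feasible trajectory its integrand is therefore at least $\frac12(\xi^2+\sum_jy_j)$. This proves property 1.

Near the optimal curve, exactly two controls on the sphere keep $y=0$. One makes $\dot\xi$ positive and the other makes it negative. Alternating them, and returning to $\xi=0$ at each point of a fine partition, gives feasible steering controls whose costs tend to $J^*$. By uniqueness, none attains $J^*$. This proves property 2.

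Let $Z_1,Z_2$ be the first two columns of $\binom CB$. For (3.1), $[Z_1,Z_2]=(-1,0,\dots,0)^T$. So the columns and this bracket span $R^{n+1}$, and this remains true on the box for nearby data. Then (2.7) is impossible with $L$ the identity. Lemma 2.3, with no constraints, gives $|u|=1$ almost everywhere. This proves property 3.

By Lemma 2.1, this neighborhood contains data in general position. Property 3 applies also to the shifted quadratic penalties of the augmented Lagrangian method, with continuous shifts.

**Example 3.2:** Take (3.1) with $r=2$, $m=1$ and $x_I=x_T=0$. Then $u^*=0$ and $J^*=0$, and (2.5) holds for the whole family $s\to\infty$. Here

$$\kappa=\nu=2,\quad b=1,\quad v_\pm=\pm1,\quad\mu_+=3,\quad\mu_-=1,\quad h=1,\quad q=\tfrac12 .$$

For $|z|<1$,

$$\min_{0<\theta<\pi}\frac{\frac12(1+z^2)-z\cos\theta}{\sin\theta}=\frac{1-z^2}2 .$$

So $\Lambda=4/3$ and $\rho=32^{-1/3}$, and Theorem 2.3 gives

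$$P^s=-\frac5{2s}+4^{-1/3}s^{-4/3}+o(s^{-4/3}).$$

The multiplier $\nu=2$ would suggest $-2/s$. Its estimate $\lambda^s$ does not approach $2$. Instead it alternates between values near $1$ and near $3$, with asymptotically $(s^2/32)^{1/3}$ cycles per unit time on interior subintervals. The inequalities (2.11) are strict, so Theorem 2.3 also applies to all nearby data, with the end points of Example 3.1.

## 4. Concluding Remarks

For generic control affine steering problems, two more controls than state constraints are enough for the penalty method to have solutions, reach the correct value, and converge strongly along subsequences. With $2\le r\le m+1$, strong convergence can fail in a way that no small smooth change of the data removes. An optimal trajectory is always optimal between its own end points, so Theorem 2.1 also applies to problems with a free or penalized terminal state.

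The results have three limitations. General position is a property of time dependent data and fails for polynomial data, so Theorem 2.2 makes no assertion about the brachistochrone of [18] itself. Mixed constraints $g(x,u,t)\ge0$ are not treated. The $s^{2/3}$ law is proved only for $n=r=2$, $m=1$, and its form in higher dimensions remains open.
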